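\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Enrich}{\textnormal{\textsc{Enrich}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Near-best tensor ring accuracy for bounded functions\\ from almost linearly many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a bounded function of $d$ discrete variables can be approximated nearly as well as by its best tensor ring, in polynomial time, from a number of samples almost linear in $d$. Let $f:[n]^d\to[-1,1]$, let errors be measured in mean square under a known product measure, and fix $\eta>0$. Our algorithm evaluates $f$ at $d^{1+\eta}\tau^{-2}\,\mathrm{poly}(n,r,1/\varepsilon,\log(1/\tau))$ random points, all chosen in advance. With probability $9/10$ it returns a tensor train of rank $O(r^2/\varepsilon)$ whose squared error is at most $1+\varepsilon$ times that of any tensor ring of rank $r$, plus $\tau^2$. The degrees of the polynomials depend on $\eta$. No Markov, injectivity or conditioning assumption is needed. The evaluations may carry independent centered noise of bounded variance, and then $\Omega(d/\tau^2)$ samples are necessary. The method also gives an explicit surrogate for $f$ that approximately reproduces, up to a common constant, the least-squares cost of all rings of rank $r$ at once.
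\end{abstract}

\section{Introduction}

Let $f$ be a real function on $[n]^d$ that can be evaluated at points of our choice but is too large to tabulate. A \emph{tensor ring} (TR) of rank $r$ is a function
\begin{equation}\label{eq:TR}
u(x_1,\ldots,x_d)=\Tr\bigl(A^1[x_1]A^2[x_2]\cdots A^d[x_d]\bigr),
\end{equation}
where the matrices $A^k[x_k]$ have at most $r$ rows and columns. It is a \emph{tensor train} (TT) \cite{Os} if the first factor is a row and the last is a column. Khoo, Lu and Ying \cite{KLY} proposed to attack the least-squares problem
\begin{equation}\label{eq:LS}
\inf\bigl\{\|f-u\|^2\ :\ u\text{ a TR of rank }r\bigr\}
\end{equation}
with only $O(d)$ samples of $f$, selected hierarchically. One of their design criteria is that the cost computed from the samples should stand in for the full cost in \eqref{eq:LS}. Their evidence for this is numerical. Their analysis concerns the initialization, under Markov and injectivity assumptions.

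Counting parameters suggests that $O(d)$ samples should be enough, but an efficient algorithm faces an obstacle. The errors in the $d$ cores add up, so a typical core must be found with squared error of order $1/d$. In the presence of noise this takes order $d$ samples for one core, and order $d^2$ samples if the cores are treated one at a time. Exact evaluations do not remove the difficulty, since the part of $f$ that is not of low rank acts as noise. Each sample must therefore inform many cores at once. To use a sample in this way, one seems to need the other cores already.

In this paper we overcome this obstacle for every bounded $f$, at the price of a factor $d^\eta$ with $\eta>0$ arbitrarily small.

\subsection{Notations}

Throughout, $d,n\ge2$, and $\mu$ is a known product probability measure on $[n]^d$ with positive weights. Norms and inner products without a subscript are those of $L^2(\mu)$ or of a marginal of $\mu$. For uniform $\mu$ this is the normalized Frobenius norm. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order and $A^+$ for the pseudo-inverse. All projections are orthogonal. An operator on one group of variables is extended by the identity on the others.

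A set of variables defines an \emph{unfolding} of a function, namely the matrix with rows indexed by these variables and columns by the rest. We let $\cC_R$ be the class of functions whose unfolding has rank at most $R$ for every interval of consecutive variables. A TR of rank $r$, and in particular a TT of rank $r$, belongs to $\cC_{r^2}$. A TR of rank $r$ is also a TT of rank $r^2$.

An \emph{oracle} for a function $F$ answers a query $x$ with a random number $Y$, whose law depends only on $x$ and satisfies
\begin{equation}\label{eq:oracle}
\E Y=F(x),\qquad \E Y^2\le1 .
\end{equation}
The randomness of different answers is independent. Thus $|F|\le 1$. Exact evaluation of a function with values in $[-1,1]$ is an oracle. After rescaling, so is evaluation with independent centered noise of bounded variance. Running times count real arithmetic operations, symmetric eigendecompositions of polynomial size, and draws from given finite distributions.

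\subsection{Previous approaches}

TT-cross \cite{OT} uses $O(d)$ entries per sweep and is exact for a TT when the pivots are nondegenerate. Its error bounds for general functions assume pivots of maximum volume \cite{Sa} or involve the conditioning of the selected submatrices \cite{Qin}, and the factors in these bounds grow with $d$. Methods that estimate principal subspaces from samples, one node of a tree after another, are analyzed in \cite{No,HNP}.

For rings, a cross scheme is given in \cite{ENS}, and alternating least squares on sampled entries is used in \cite{WAA,KLY}. The objective can have spurious local minima \cite{CLL}. An algebraic method recovers exact rings whose mode sizes are large compared with the rank \cite{CCZ}.

Guarantees for arbitrary inputs are known in a different model, where one measures copies of a quantum state. Building on the sequential method of \cite{Cr}, the papers \cite{Ba,CMS,CC} compete with the best matrix product state or tree network using polynomially many copies. Cedillo Vayson de Pradenne and Cotler \cite{CC} also show how to compress an explicitly given TT with a loss independent of $d$, by shrinking singular values as in \cite{Li}. We use their compression as our last step.

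We know of no earlier polynomial-time method that, for every bounded function, comes within a constant factor of \eqref{eq:LS} and a small additive error from a number of entries subquadratic in $d$.

\subsection{Our contributions}

Our main result replaces the black box by an explicit function.

\begin{theorem}\label{thm:surrogate}
For every $\eta>0$ there are a constant $C_\eta$ and a randomized algorithm with the following property. Given an integer $R\ge1$ and $\varepsilon,\tau\in(0,1]$, it chooses, without looking at $f$, at most
\begin{equation}\label{eq:budget}
\frac{d^{1+\eta}}{\tau^2}\Bigl(\frac{nR\log(e/\tau)}{\varepsilon}\Bigr)^{C_\eta}
\end{equation}
points. From the answers of any oracle for $f$ at these points it computes a TT $h$, in time $(dnR/(\varepsilon\tau))^{C_\eta}$. With probability at least $9/10$, every $u\in\cC_R$ satisfies
\begin{equation}\label{eq:pyth}
\Bigl|\,\|f-u\|^2-\|f-h\|^2-\|h-u\|^2\Bigr|
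\le\varepsilon\bigl(\|f-h\|^2+\|h-u\|^2+\tau^2\bigr).
\end{equation}
\end{theorem}

Take $R=r^2$. The term $\|f-h\|^2$ does not depend on $u$, and $\|h-u\|^2$ can be computed exactly by contraction. Any method for fitting a ring can therefore be run on $h$ with no further samples, and \eqref{eq:pyth} holds for whichever ring it finds. If a larger rank is allowed, the fitting takes polynomial time as well.

\begin{theorem}\label{thm:approx}
Fix $\eta>0$, and let $s\ge1$ and $\varepsilon,\tau\in(0,1]$. Given any oracle for $f$, a randomized polynomial-time algorithm makes $d^{1+\eta}\tau^{-2}(ns\log(e/\tau)/\varepsilon)^{O_\eta(1)}$ nonadaptive queries and returns a TT $g$ of rank at most $\lceil s(1+5/\varepsilon)\rceil$. With probability at least $9/10$,
\begin{equation}\label{eq:approx}
\|f-g\|^2\le(1+\varepsilon)\|f-u\|^2+\tau^2
\end{equation}
for every TT $u$ of rank $s$. For $s=r^2$ this includes every TR $u$ of rank $r$.
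\end{theorem}

The exponents of $d$ and $\tau$ are optimal up to $\eta$.

\begin{proposition}\label{prop:lower}
Let $n=2$, let $\mu$ be uniform and let $\tau\le1/16$. Suppose that an algorithm makes at most $N$ queries, possibly adaptive, and achieves $\|f-g\|\le\tau$ with probability at least $9/10$ whenever $f$ is a TT of rank $2$ with $|f|\le1$.
\begin{enumerate}
\item If it succeeds for every oracle, then $N\ge d/(1000\tau^2)$.
\item If it succeeds for exact evaluations, then $N\ge d$. If moreover $2^d\ge\tau^{-2}$, then $N\ge1/(5\tau^2)$.
\end{enumerate}
\end{proposition}

Two limitations should be noted. We do not claim to find a ring of rank exactly $r$ in polynomial time. Also, $C_\eta$ grows quickly as $\eta\to0$, so the results concern asymptotic complexity and are not a proposal for practical computation.

Section~\ref{sec:method} describes the algorithm and Section~\ref{sec:analysis} proves the two theorems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions. The appendices treat the estimation routines and the final compression.

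\section{Proposed method}\label{sec:method}

We split the variables into $W$ consecutive blocks and learn a small space of functions for each block, recursively. A component of $f$ is called \emph{defective} at a block if it is orthogonal to the current space there. Once few relevant defects remain, the blocks can be joined by a conventional sweep, whose cost is polynomial in $W$.

The savings come from running the recursive calls for different blocks on the \emph{same} samples. We freeze a random set of blocks at random values, so that often exactly one defective block remains free. Components with a single defect, at different blocks, are orthogonal and can be measured together. The measurement for one block is disturbed by the other calls, whose points are far from independent. We handle this by projecting with respect to the empirical measures of those calls, mixed with $\mu$. Progress is measured by the logarithm of the number of defects, so the number of rounds is only polylogarithmic in $W$.

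Isolation by random subsets goes back to \cite{VV}. Our distribution on subsets is that of the Shapley value, used through the integral formula of \cite{Ow}.

Fix an integer $J\ge1$ and put $W=\lceil d^{1/J}\rceil$. Append variables that take a single value, so that there are $W^J\le2^Jd$ variables. Place them in order at the leaves of a $W$-ary tree of height $J$. A node $t$ stands for an interval of variables, with marginal measure $\mu_t$.

A \emph{frame} assigns a subspace $V_t\subset L^2(\mu_t)$ to each node of a subtree, in a nested way as in \cite{HK}. At a leaf, $V_t=L^2(\mu_t)$. At an internal node, whose children we label $1,\ldots,W$, the frame contains a chain of spaces
\begin{equation}\label{eq:frame}
U_{t,0}=\R,\qquad U_{t,w}\subset U_{t,w-1}\otimes V_w,\qquad V_t=U_{t,W}.
\end{equation}
Each space is stored through the coefficients of a basis in \eqref{eq:frame}. Values and inner products of basis functions are then computed by contraction. An \emph{extension} of a frame is a frame whose spaces contain the given ones. The sum of several frames, taken space by space, is a frame.

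A \emph{scale} is a number $2^{-i}$ with $i\ge0$ an integer. The core of the method is a procedure $\Enrich(t,\sigma)$, which extends a frame below $t$ when the target function is within distance $\sigma$ of $V_t$. Algorithm~\ref{alg:main} applies it at the root. The parameters are given in Section~\ref{sec:samples}.

\begin{algorithm}[H]
\caption{Construction of the surrogate}\label{alg:main}
\begin{algorithmic}[1]
\State Start from the frame with $U_{t,w}=\{0\}$ for all $t$ and all $w\ge1$.
\State Perform $T_*$ stages. In each stage, apply $\Enrich(\text{root},\sigma)$ to $f$ and the current frame for every scale $\sigma\in[\tau,1]$, then replace the frame by the sum of the results.
\State Choose a stage uniformly at random. Let $P$ be the projection onto the root space at the start of that stage.
\State Return an estimate $h$ of $Pf$ in that space, with accuracy $\beta_J\tau$ and failure probability $1/20$ (Lemma~\ref{lem:coef}).
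\end{algorithmic}
\end{algorithm}

\subsection{Estimation routines}\label{sec:routines}

We use three routines, proved in Appendix~\ref{app:routines}. Their cost at scale $s$ is proportional to $s^{-2}$, up to logarithms. All measures below are known probability measures on finite sets, and $F$ is given by an oracle. The query points of each routine depend only on the measures and the numerical parameters. They do not depend on $F$, on $v$ or on the bases. Each point has the law of the underlying measure, although different points may be dependent.

\begin{lemma}\label{lem:coef}
The vector of inner products of $F$ with at most $q$ orthonormal functions can be estimated to Euclidean accuracy $s$, with failure probability $\delta$, from $O(q(1+s^{-2})\log(2q/\delta))$ queries.
\end{lemma}

\begin{lemma}\label{lem:gram}
Let the measure be $\pi_A\otimes\pi_B$, and let $(\phi_a)$ be at most $q$ orthonormal functions in $L^2(\pi_A)$. Let $v(y)$ be a vector function that can be evaluated and for which $\E_{\pi_B}vv^T$ is known. Put
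\[
c(y)=\bigl(\ip{\phi_a}{F(\cdot,y)}_{\pi_A}\bigr)_a-v(y).
\]
For $s\in(0,1]$ and $K\ge2$, there is a symmetric estimate of $\E_{\pi_B}cc^T$ that uses $s^{-2}(qK\log(e/s))^{O(1)}$ queries and time polynomial in $q,K,1/s$ and the cost of an evaluation. If $\E|c|^2\le Ks^2$, its error in spectral norm is at most $s^2/K$ with probability at least $1-1/K$.
\end{lemma}

The third routine is a sampled version of the TT-SVD. Similar sweeps appear in \cite{Cr,No,Ba}, and the device of sharing a suffix between queries is from \cite{GL,KM}. Let $\pi=\pi_1\otimes\cdots\otimes\pi_m\otimes\pi_*$, where the last factor may be trivial. We are given spaces $\widetilde V_i\subset L^2(\pi_i)$ and a chain $U_0=\R$, $U_i\subset U_{i-1}\otimes\widetilde V_i$. We are also given a function $v$, as a tensor train over these factors, whose factor functions can be evaluated and have known Gram matrices.

\begin{lemma}[Sweep at scale $s$]\label{lem:sweep}
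Let $K\ge2$ be an integer. With $m$ uses of Lemma~\ref{lem:gram} one obtains spaces
\[
E_0=\R,\qquad U_i\subset E_i\subset E_{i-1}\otimes\widetilde V_i,\qquad \dim E_i\le\dim U_i+K^2 .
\]
Let $\Delta$ project onto $(\bigotimes_i\widetilde V_i)\ominus E_m$. If $\|F-v\|_\pi^2\le Ks^2$, then with probability at least $1-m/K$,
\[
|\ip{\phi}{\Delta(F-v)}_\pi|\le\sqrt{3Rm/K}\;s\,\|\Delta\phi\|_\pi
\]
for every $\phi$ whose unfolding along the first $i$ factors has rank at most $R$ for all $i\le m$.
\end{lemma}

The routines are run whether or not their hypotheses hold. The bounds on cost and dimension are valid in either case.

\subsection{Constructing the samples}\label{sec:samples}

Put $\beta_J=\varepsilon/3$ and, for $j=J,\ldots,1$,
\begin{equation}\label{eq:param}
p_j=\frac{\beta_j}{8},\quad \alpha_j=\frac{\beta_j}{144},\quad
\kappa_j=\Bigl\lceil\frac{32R}{\alpha_j^2}\Bigr\rceil,\quad
K_j=100W\kappa_j,\quad \beta_{j-1}=\frac{\alpha_j}{4\kappa_j}.
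\end{equation}
Let $\mathrm H(i)=1+\frac12+\cdots+\frac1i$, with $\mathrm H(0)=0$, and write $H=\mathrm H(W)$. Let $L$ be the number of scales in $[\tau\prod_j(\alpha_j/\sqrt W),1]$. Every scale passed to $\Enrich$ will lie in this range. Finally set
\begin{equation}\label{eq:rounds}
\gamma_j=\frac{\beta_{j-1}^{11}}{10^6HL},\qquad
T_j=\Bigl\lceil\frac{10H}{\gamma_j}\Bigr\rceil,\qquad
T_*=\Bigl\lceil\frac{640L}{\beta_J^2}\Bigr\rceil .
\end{equation}
The routines of Section~\ref{sec:routines} are run with $q=D^2$, where
\begin{equation}\label{eq:D}
g_0=0,\qquad g_j=T_j(K_j^2+Lg_{j-1}),\qquad D=n+(T_*L+J)g_J .
\end{equation}
When a node $t$ of height $j$ is fixed, we drop the index $j$ and write $\beta'=\beta_{j-1}$.

A \emph{plan} for $\Enrich(t,\sigma)$ is its list of query points, together with the random choices that produced the list. Its length will depend only on $j$ and $\sigma$, and we denote it by $N_j(\sigma)$. The plan consists of independent parts. There are points for one use of Lemma~\ref{lem:coef} under $\mu_t$, followed by $T$ rounds. Each round contains the points for one sweep under $\mu_t$. If $j\ge2$, each round also contains
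\[
m(\sigma')=\lceil W\sigma'^2/\sigma^2\rceil
\]
\emph{experiments} at scale $\sigma'$, for every $\sigma'$ in the set $\Sigma$ of scales in $[\alpha\sigma/\sqrt W,1]$. An experiment at scale $\sigma'$ is drawn as follows.

\begin{enumerate}
\item Choose $i\in[W]$ with probability $1/(iH)$, and then a uniformly random set $S\subset[W]$ of size $i$. The children in $S$ are \emph{free}.
\item For $w\notin S$, let $\nu_w$ be the point mass at a point drawn from $\mu_w$. For $w\in S$, draw a plan for $\Enrich(w,\sigma'')$ for every $\sigma''\in\Sigma$. Let $\widehat\mu_{w,\sigma''}$ be the empirical measure of its list, and put
\begin{equation}\label{eq:nu}
\nu_w=(1-p)\mu_w+\frac{p}{|\Sigma|}\sum_{\sigma''\in\Sigma}\widehat\mu_{w,\sigma''}.
\end{equation}
Given $S$, all these draws are independent. Write $\nu_{-w}=\bigotimes_{i\ne w}\nu_i$.
\item With $N'=N_{j-1}(\sigma')$, draw $\lceil (LN'/p)\log(10N')\rceil$ independent \emph{shared points} from $\bigotimes_w\nu_w$. Whenever a component is taken from one of the lists in \eqref{eq:nu}, record the list and the position as its \emph{label}.
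\item For each $w\in S$, draw with fresh randomness the \emph{private points} needed by the routines in Algorithm~\ref{alg:trial}, under the measure $\mu_w\otimes\nu_{-w}$. For each $w\notin S$, add the same number of unused points from $\mu_t$.
\end{enumerate}

Only the plans at scale $\sigma'$ will be executed. The others are included in \eqref{eq:nu} so that the law of $(S,\nu_1,\ldots,\nu_W)$ does not depend on $\sigma'$.

Every point in a plan at $t$ has law $\mu_t$. Indeed, if this holds for the children, then
\begin{equation}\label{eq:mean}
\E[\nu_w\mid S]=\mu_w ,
\end{equation}
and the claim for $t$ follows from the independence of the $\nu_w$ given $S$.

\subsection{Enriching a frame}

The procedure receives a frame below $t$, and the answers of an oracle for some $F\in L^2(\mu_t)$ at the points of its plan.

\begin{algorithm}[H]
\caption{$\Enrich(t,\sigma)$}\label{alg:enrich}
\begin{algorithmic}[1]
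\State Estimate the projection of $F$ onto $V_t$, with accuracy $\sigma$ and failure probability $1/10$. Call the result $v\in V_t$. Then perform $T$ rounds of steps 2 and 3, and return the final frame.
\State Sweep over the children $1,\ldots,W$ at scale $\sigma$, using $\mu_t$, the function $F-v$, the current spaces $V_w$ and the current chain $(U_{t,w})$. Replace the chain by the result.
\State If $t$ has height at least two, run Algorithm~\ref{alg:trial} for every experiment of this round and every free child. All these trials start from the current frame. Afterwards, for each child $w$ and each $\sigma'\in\Sigma$, add to the frame below $w$ the extension from the first experiment at scale $\sigma'$ in which $w$ accepted, if there is one.
\end{algorithmic}
\end{algorithm}

In an experiment, let $\widetilde V_i$ be $V_i$ regarded as a subspace of $L^2(\nu_i)$ if $i\in S$. If $i\notin S$, let $\widetilde V_i$ be the whole one-dimensional space $L^2(\nu_i)$. For $e\in L^2(\nu_{-w})$ and a function $\phi$ of the variables of $t$, write
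\[
\phi_e(x_w)=\ip{e}{\phi(x_w,\cdot)}_{\nu_{-w}}
\]
for the contraction of $\phi$ with the \emph{environment} $e$.

\begin{algorithm}[H]
\caption{Trial of a free child $w$ in an experiment at scale $\sigma'$}\label{alg:trial}
\begin{algorithmic}[1]
\State Sweep over the other children in the cyclic order $w+1,\ldots,W,1,\ldots,w-1$ at scale $\sigma'$. Use the measure $\nu_{-w}\otimes\mu_w$, the function $F-v$, the spaces $\widetilde V_i$ and the zero chain. Let $E$ be the last space, with orthonormal basis $(\phi_a)$.
\State By Lemma~\ref{lem:coef}, estimate the projections of the $F_{\phi_a}$ onto $V_w$ by functions $v_a\in V_w$, with total squared error $\sigma'^2/K$ and failure probability $1/K$. By Lemma~\ref{lem:gram} at scale $\sigma'$, estimate the Gram matrix of the functions $F_{\phi_a}-v_a$.
\State Choose $i\in[\kappa]$ uniformly. Let $e\in E$ be the $i$-th vector of an orthonormal eigenbasis of this estimate, ordered by decreasing eigenvalue. Reject if $i>\dim E$.
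\State For each position in the plan of $\Enrich(w,\sigma')$, find the first shared point $x$ whose component $x_w$ has that label. If $Y$ is the answer at $x$, use $e(x_{-w})Y$ as the answer for this position. Reject if some label does not occur.
\State Run $\Enrich(w,\sigma')$ on these answers. Let $\Pi$ project onto $V_w'\ominus V_w$, where $V_w'$ is the new space at $w$.
\State Estimate $\|\Pi F_e\|$ by Lemma~\ref{lem:coef}, with accuracy $\beta'\sigma'/16$ and failure probability $\sigma^2/(10W)$. Accept if the estimate is at least $\beta'\sigma'/8$.
\end{algorithmic}
\end{algorithm}

Steps 1, 2 and 6 use separate private points. In step 6 the orthonormal functions are the products of $e$ with an orthonormal basis of the range of $\Pi$.

By induction, a call at height $j$ increases the dimension of each space by at most $g_j$. The completed stages contribute at most $T_*Lg_J$, and at most $J$ nested calls are in progress. Hence every space has dimension at most $D$, and every orthonormal system has at most $D^2$ members. It is important that $T_j$ and $K_j$ do not depend on $D$.

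\section{Analysis of the enrichment procedure}\label{sec:analysis}

In this section, frames and scales are any that can occur in Algorithm~\ref{alg:main}, so the bounds $L$ and $D$ apply. We prove that if the residual correlates with some function of low rank, then $\Enrich$ captures a definite part of both.

\begin{proposition}\label{prop:enrich}
Let $t$ have height $j\ge1$. Fix a frame below $t$, a scale $\sigma$, an oracle for $F$, and a function $u\in\cC_R$ of the variables of $t$. Let $P$ project onto $V_t$ and let $Q=I-P$. Suppose that
\begin{equation}\label{eq:hyp}
\|QF\|\le\sigma,\qquad \ip{u}{QF}\ge\beta_j\sigma\|Qu\|>0 .
\end{equation}
Let $P'$ project onto the space at $t$ returned by $\Enrich(t,\sigma)$. With probability at least $1/2$ over the plan, the answers and the internal random choices,
\begin{equation}\label{eq:concl}
\|(P'-P)u\|\ge\frac{\beta_j}{4}\|Qu\|,\qquad \|(P'-P)F\|\ge\frac{\beta_j}{4}\sigma .
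\end{equation}
\end{proposition}

The proof is by induction on $j$ and occupies Sections~\ref{sec:isolate} to \ref{sec:potential}. Rescale $u$ so that $\|Qu\|=\sigma$. We condition on the success of step 1 of Algorithm~\ref{alg:enrich}, so that $G=F-v$ satisfies $\|G\|^2\le2\sigma^2$.

Consider a round, and condition on everything before it. Let $P_w$ project onto the current space $V_w$, and put
\[
Q_w=I-P_w,\qquad P^\circ=P_1\otimes\cdots\otimes P_W,\qquad \cN=\sum_{w=1}^WQ_w .
\]
The operator $\cN$ counts defective blocks, and its kernel is the range of $P^\circ$. The initial space $V_t$ lies in this range, so
\begin{equation}\label{eq:small}
\|(I-P^\circ)u\|\le\sigma,\qquad\|(I-P^\circ)F\|\le\sigma,\qquad Q_wv=0 .
\end{equation}
Call the round \emph{ready} if $\ip{u}{(I-P^\circ)F}\le\beta\sigma^2/2$. At height one $P^\circ=I$, and every round is ready. In Sections~\ref{sec:isolate} and \ref{sec:trial} we therefore assume that $j\ge2$ and that the proposition holds at height $j-1$.

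\subsection{Isolating one defective block}\label{sec:isolate}

Fix a child $w$. In an experiment, $\Pr(w\in S,\ |S|=i)=1/(WH)$ for each $i$. Thus $\Pr(w\in S)=1/H$, and given $w\in S$ the size of $S$ is uniform on $[W]$. Let $\omega=(S,(\nu_i)_{i\ne w})$ have its conditional law given $w\in S$. This law has finite support and does not depend on the scale of the experiment.

Let $P^\omega$ project onto $\bigotimes_{i\ne w}\widetilde V_i$ in $L^2(\nu_{-w})$. For a function $\phi$, define
\[
\phi^\omega=(Q_w\otimes P^\omega)\phi\in L^2(\mu_w\otimes\nu_{-w}).
\]
We use the subscript $\omega$ for the norm and inner product of this space. We also view $\phi^\omega$ as an operator from $L^2(\nu_{-w})$ to $L^2(\mu_w)$, with Hilbert--Schmidt norm $\|\phi^\omega\|_\omega$. For $e$ in the range of $P^\omega$ we have $\phi^\omega e=Q_w\phi_e$. Note that $G^\omega=F^\omega$ by \eqref{eq:small}, and that $\|F^\omega\|_\omega\le1$.

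\begin{lemma}\label{lem:isolate}
There is an operator $M_w$ on the blocks other than $w$ such that
\[
\E\ip{\phi^\omega}{\psi^\omega}_\omega=\ip{\phi}{(Q_w\otimes M_w)\psi}
\]
for all $\phi,\psi$. For every projection $\Pi\preceq Q_w$ on block $w$,
\begin{equation}\label{eq:sandwich}
\Pi\,\cN^+\preceq\Pi\otimes M_w\preceq(1-p)^{-1}\,\Pi\,\cN^+ .
\end{equation}
Consequently,
\begin{equation}\label{eq:resolution}
I-P^\circ\preceq\sum_wQ_w\otimes M_w\preceq(1-p)^{-1}(I-P^\circ).
\end{equation}
\end{lemma}

\begin{proof}
For a free block $i$, define a symmetric operator $B_i$ on $L^2(\mu_i)$ by the quadratic form
\[
\ip{\phi}{B_i\phi}=\E\min_{\psi\in V_i}\|\phi-\psi\|_{\nu_i}^2 .
\]
Since $\nu_i\ge(1-p)\mu_i$, the right side is at least $(1-p)\|Q_i\phi\|^2$. Taking $\psi=P_i\phi$ and using \eqref{eq:mean}, it is at most $\|Q_i\phi\|^2$. Therefore
\begin{equation}\label{eq:B}
(1-p)Q_i\preceq B_i\preceq Q_i .
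\end{equation}
By Pythagoras and \eqref{eq:mean}, the expected squared $L^2(\nu_i)$ norm of the projection of $\phi$ onto $\widetilde V_i$ is $\ip{\phi}{(I-B_i)\phi}$ for a free block. For a frozen block it is $\|\phi\|^2$.

The set $S\setminus\{w\}$ can be generated by drawing $\rho$ uniformly from $[0,1]$ and then including each $i\ne w$ independently with probability $\rho$. Indeed, this also gives a uniform size, and a uniform set of that size. Given $S$, the blocks are independent. The asserted identity follows for product functions, and then for all functions by bilinearity, with
\[
M_w=\int_0^1\bigotimes_{i\ne w}(I-\rho B_i)\,d\rho .
\]
By \eqref{eq:B}, $0\preceq I-\rho Q_i\preceq I-\rho B_i\preceq I-(1-p)\rho Q_i$. Tensor products preserve these inequalities. On a joint eigenspace where exactly $k$ of the $Q_i$ with $i\ne w$ equal one, the resulting lower and upper bounds for $M_w$ are
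\[
\int_0^1(1-\rho)^kd\rho=\frac1{k+1},\qquad
\int_0^1(1-(1-p)\rho)^kd\rho\le\frac1{(1-p)(k+1)} .
\]
On the intersection of this eigenspace with the range of $\Pi$ we have $\cN=k+1$. This proves \eqref{eq:sandwich}. Summing it with $\Pi=Q_w$ gives \eqref{eq:resolution}, since $\cN\cN^+=I-P^\circ$.
\end{proof}

The loss in \eqref{eq:resolution} is a single factor $1-p$, however many blocks are free. No concentration of the empirical measures was used. This is what allows the recursive calls to share their samples.

Define
\[
a_w=\E\|F^\omega\|_\omega^2,\quad b_w=\E\|u^\omega\|_\omega^2,\quad
c_w=\E\ip{u^\omega}{F^\omega}_\omega,\quad \Gamma_w=\E\,u^\omega(u^\omega)^* .
\]
The range of every $u^\omega$ lies in the image under $Q_w$ of the column space of the unfolding of $u$ at block $w$. Hence $\Gamma_w$ has rank at most $R$. The range of $u^\omega$ also lies in that of $\Gamma_w$. The number $\ell(\omega)=\|(\Gamma_w^+)^{1/2}u^\omega\|_\omega^2$ has mean equal to the rank of $\Gamma_w$, so $\E\ell\le R$. We collect all the quantities that must be controlled in one weight,
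\begin{equation}\label{eq:Z}
Z=\|F^\omega\|_\omega^2+\|u^\omega\|_\omega^2+\frac{b_w\,\ell(\omega)}{R}+\frac{\sigma^2+\|G\|_\omega^2}{W},
\qquad z_w=\E Z .
\end{equation}
Call $\omega$ \emph{good} if $\ip{u^\omega}{F^\omega}_\omega\ge\alpha Z$. Call it \emph{good at scale $\sigma'$} if in addition $\sigma'/2<\|F^\omega\|_\omega\le\sigma'$. Call the child $w$ \emph{good} if $c_w\ge2\alpha z_w$.

For good $\omega$, Cauchy--Schwarz gives $\|F^\omega\|_\omega\ge\alpha\sqrt Z\ge\alpha\sigma/\sqrt W$. So $\omega$ is good at exactly one scale $\sigma'\in\Sigma$, and for this scale
\begin{equation}\label{eq:Zscale}
\sigma'^2/4\le Z\le\sigma'^2/\alpha^2 .
\end{equation}

\begin{lemma}\label{lem:good}
If the round is not ready, then $\sum_{w\ \mathrm{good}}b_w\ge\beta^2\sigma^2/128$. For every good child $w$ there is $\sigma'\in\Sigma$ with
\begin{equation}\label{eq:goodprob}
\Pr(\omega\text{ is good at scale }\sigma')\ge\frac{\alpha^2z_w}{L\sigma'^2}.
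\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:small} and \eqref{eq:resolution}, $\sum_wa_w\le2\sigma^2$ and $\sum_wb_w\le2\sigma^2$. By \eqref{eq:mean}, $\E\|G\|_\omega^2=\|G\|^2\le2\sigma^2$. Hence $\sum_wz_w\le9\sigma^2$.

The operator $\sum_wQ_w\otimes M_w-(I-P^\circ)$ lies between $0$ and $2p(I-P^\circ)$. Cauchy--Schwarz for its quadratic form gives
\[
\sum_wc_w\ge\ip{u}{(I-P^\circ)F}-2p\sigma^2\ge\beta\sigma^2/4 .
\]
The children that are not good contribute at most $18\alpha\sigma^2=\beta\sigma^2/8$. Since $c_w\le\sqrt{a_wb_w}$, we obtain
\[
(\beta\sigma^2/8)^2\le2\sigma^2\sum_{w\ \mathrm{good}}b_w ,
\]
which is the first claim.

For a good child, the $\omega$ that are not good contribute at most $\alpha z_w$ to $c_w$. So the good ones contribute at least $\alpha z_w$, and those at some one scale $\sigma'$ contribute at least $\alpha z_w/L$. For these, $\ip{u^\omega}{F^\omega}_\omega\le\sqrt Z\sigma'\le\sigma'^2/\alpha$ by \eqref{eq:Zscale}. This gives \eqref{eq:goodprob}.
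\end{proof}

\subsection{The outcome of a trial}\label{sec:trial}

Call a trial of $w$ \emph{successful} if it accepts and its projection $\Pi$ satisfies
\begin{equation}\label{eq:success}
\Tr(\Pi\Gamma_w)\ge\frac{\beta'^4}{4R}\,b_w .
\end{equation}

\begin{lemma}\label{lem:trial}
Let $w$ be a good child. In an experiment at scale $\sigma'$, condition on $w\in S$ and on a value of $\omega$ that is good at scale $\sigma'$. Then the trial of $w$ is successful with probability at least $1/(3\kappa)$.
\end{lemma}

\begin{proof}
\emph{The environment.} By \eqref{eq:Z} and \eqref{eq:Zscale}, $\|G\|_\omega^2\le WZ\le K\sigma'^2$. Thus Lemma~\ref{lem:sweep} applies in step 1 of Algorithm~\ref{alg:trial}. Each initial segment of the cyclic order is an interval or the complement of one. Since $u^\omega$ is obtained from $u$ by linear maps on single blocks, its unfoldings along these segments have rank at most $R$. Let $P_E$ project onto $E$. If the sweep succeeds, then
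\begin{equation}\label{eq:env1}
\bigl|\ip{u^\omega}{F^\omega}_\omega-\ip{u^\omega}{F^\omega P_E}_\omega\bigr|
\le\sqrt{3RW/K}\,\sigma'\sqrt Z\le\alpha Z/4 .
\end{equation}

Let $C$ be the Gram matrix of the functions $Q_wF_{\phi_a}=F^\omega\phi_a$. Its trace is at most $\min(Z,\sigma'^2)$. The Gram matrix of the $F_{\phi_a}-v_a$ is the sum of $C$ and the Gram matrix of the $P_wF_{\phi_a}-v_a$. If the first estimate in step 2 succeeds, the latter matrix has trace at most $\sigma'^2/K$. Then Lemma~\ref{lem:gram} applies, and on success it returns $\widehat C$ with $\|\widehat C-C\|_{\mathrm{op}}\le2\sigma'^2/K$. Steps 1 and 2 together fail with probability at most $(W+1)/K\le1/10$.

Let $e_1,e_2,\ldots$ be the eigenbasis of $\widehat C$. By Weyl's inequality, on unit vectors in the span of the $e_i$ with $i>\kappa$, the quadratic form of $C$ is at most
\[
\lambda_{\kappa+1}(C)+4\sigma'^2/K\le Z/\kappa+16Z/K\le2Z/\kappa .
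\]
The operator $u^\omega$ has rank at most $R$, hence nuclear norm at most $\sqrt{RZ}$. So this span contributes at most $Z\sqrt{2R/\kappa}\le\alpha Z/4$ to $\ip{u^\omega}{F^\omega P_E}_\omega$. With \eqref{eq:env1} we get
\[
\sum_{i\le\kappa}\ip{u^\omega e_i}{F^\omega e_i}\ge\alpha Z/2 .
\]
Therefore, with probability at least $0.9/\kappa$, step 3 selects $e$ with
\begin{equation}\label{eq:env2}
\ip{u_e}{Q_wF_e}\ge\frac{\alpha Z}{2\kappa}=2\beta'Z .
\end{equation}
Condition on such an $e$. We have $\|Q_wF_e\|\le\min(\sigma',\sqrt Z)$, $\|Q_wu_e\|\le\sqrt Z$ and $\sigma'\le2\sqrt Z$. Hence \eqref{eq:env2} implies
\begin{equation}\label{eq:child}
\|Q_wF_e\|\le\sigma',\qquad
\ip{u_e}{Q_wF_e}\ge\beta'\sigma'\|Q_wu_e\|,\qquad
\|Q_wu_e\|\ge2\beta'\sqrt Z>0 .
\end{equation}
Moreover $u_e\in\cC_R$. Indeed, for an interval inside block $w$, the column space of the unfolding of $u_e$ is contained in that of $u$.

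\emph{The recursive call.} Neither $\omega$ nor the computation of $e$ involves the plans drawn for $w$. So the plan of $\Enrich(w,\sigma')$ still has its original law. A shared point carries any given label of this plan with probability at least $p/(LN')$. All $N'$ labels therefore occur with probability at least $0.9$. This event depends only on the sequence of labels in block $w$, which is independent of the plan.

Condition on such a sequence of labels. Different positions use different shared points. Given the plan, the components $x_{-w}$ of these points are independent with law $\nu_{-w}$. Thus the answers $e(x_{-w})Y$ are independent, the law of each depends only on $x_w$, and
\[
\E[e(x_{-w})Y\mid x_w]=F_e(x_w),\qquad
\E[e(x_{-w})^2Y^2\mid x_w]\le\|e\|_{\nu_{-w}}^2=1 .
\]
They are exactly the answers of an oracle for $F_e$. By \eqref{eq:child} and the induction hypothesis, with probability at least $1/2$,
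\begin{equation}\label{eq:gain}
\|\Pi u_e\|\ge\frac{\beta'^2}{2}\sqrt Z,\qquad \|\Pi F_e\|\ge\frac{\beta'\sigma'}{4}.
\end{equation}
In that case step 6 accepts with probability at least $0.9$.

\emph{The gain.} We have $\Pi u_e=\Pi\Gamma_w^{1/2}(\Gamma_w^+)^{1/2}u^\omega e$. A good child has $c_w>0$ and hence $b_w>0$. By \eqref{eq:Z},
\[
\|\Pi u_e\|^2\le\Tr(\Pi\Gamma_w)\,\ell(\omega)\le\Tr(\Pi\Gamma_w)\,\frac{RZ}{b_w}.
\]
Together with \eqref{eq:gain} this gives \eqref{eq:success}. The total probability is at least $0.9^3/(2\kappa)\ge1/(3\kappa)$.
\end{proof}

The algorithm does not know $u$, so it cannot recognize successful trials. The next lemma shows that taking the first accepted trial is enough.

\begin{lemma}\label{lem:first}
Let $w$ be a good child. With probability at least $\alpha^2\beta'^2/(1542HL\kappa)$, an extension from a successful trial is added below $w$ in this round.
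\end{lemma}

\begin{proof}
Take $\sigma'$ from Lemma~\ref{lem:good}. The $m=m(\sigma')$ experiments at this scale, with their trials, are independent and identically distributed. Let $p_{\mathrm s}$ and $p_{\mathrm a}$ be the probabilities that one experiment yields a successful trial of $w$ and an accepted trial of $w$, respectively. By Lemmas~\ref{lem:good} and \ref{lem:trial},
\[
p_{\mathrm s}\ge\frac{\alpha^2z_w}{3HL\kappa\,\sigma'^2}.
\]
The vector $e$ is always a unit vector in the range of $P^\omega$, so $\|\Pi F_e\|\le\|F^\omega\|_\omega$. Acceptance thus requires that step 6 fail or that $\|F^\omega\|_\omega\ge\beta'\sigma'/16$. Markov's inequality and $z_w\ge\max(a_w,\sigma^2/W)$ give
\[
p_{\mathrm a}\le\frac{256\,a_w}{\beta'^2\sigma'^2}+\frac{\sigma^2}{10W}\le\frac{257\,z_w}{\beta'^2\sigma'^2},
\qquad m\ge\frac{\sigma'^2}{z_w}.
\]
The probability that a first accepted trial exists and is successful equals
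\[
p_{\mathrm s}\sum_{i=0}^{m-1}(1-p_{\mathrm a})^i
\ge\frac{p_{\mathrm s}}2\min\Bigl(m,\frac1{p_{\mathrm a}}\Bigr)
\ge\frac{\alpha^2\beta'^2}{1542\,HL\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:enrich}}\label{sec:potential}

We follow the potential
\[
\Phi=\ip{u}{\mathrm H(\cN)u}.
\]
Since $\mathrm H(0)=0$, we have $0\le\Phi\le H\sigma^2$ by \eqref{eq:small}. Let $\Pi_w$ project onto the orthogonal complement of the old $V_w$ in the space obtained at the end of the round. The new counting operator is $\cN-\sum_w\Pi_w$. All the $Q_w$ and $\Pi_w$ commute, and $\mathrm H(k)-\mathrm H(k-i)\ge i/k$ for $0\le i\le k$, $k\ge1$. So the round lowers $\Phi$ by at least
\begin{equation}\label{eq:drop}
\sum_w\ip{u}{\Pi_w\cN^+u}\ \ge\ \frac12\sum_w\ip{u}{(\Pi_w\otimes M_w)u}\ =\ \frac12\sum_w\Tr(\Pi_w\Gamma_w),
\end{equation}
where we used \eqref{eq:sandwich}. This holds for every outcome of the round, and in particular $\Phi$ never increases.

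Suppose that the round is not ready. Every adopted trial has $\Pi\preceq\Pi_w$. Combine \eqref{eq:drop}, \eqref{eq:success}, and Lemmas~\ref{lem:good} and \ref{lem:first}. By linearity of expectation, which requires no independence between children, the expected decrease is at least
\[
\frac12\cdot\frac{\alpha^2\beta'^2}{1542\,HL\kappa}\cdot\frac{\beta'^4}{4R}\cdot\frac{\beta^2\sigma^2}{128}\ \ge\ \gamma\sigma^2 .
\]
The last step uses $\alpha/\kappa=4\beta'$ and the fact that $\alpha$, $\beta$ and $1/R$ are all at least $\beta'$. The expected number of rounds that are not ready is therefore at most $H/\gamma$. Hence some round is ready with probability at least $1-H/(\gamma T)\ge0.9$.

Consider the first ready round. Whether a round is ready is determined before its sweep. Let $P_E$ project onto the space at $t$ produced by this sweep, so that $P\preceq P_E\preceq P^\circ$. Then $\|(P^\circ-P_E)u\|\le\sigma$ and $(P^\circ-P_E)v=0$. By Lemma~\ref{lem:sweep}, with probability at least $1-W/K\ge0.99$,
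\[
|\ip{u}{(P^\circ-P_E)F}|\le\sqrt{3RW/K}\,\sigma^2\le\beta\sigma^2/4 .
\]
Write $Q=(I-P^\circ)+(P^\circ-P_E)+(P_E-P)$. By \eqref{eq:hyp} and readiness,
\[
\ip{u}{(P_E-P)F}\ge\beta\sigma^2/4 .
\]
Both $\|(P_E-P)u\|$ and $\|(P_E-P)F\|$ are at most $\sigma$, so both are at least $\beta\sigma/4$. Later rounds only enlarge the space at $t$, and \eqref{eq:concl} follows. The failure probability, including that of step 1, is at most $0.21$. At height one the first round is ready and no induction hypothesis is used. This completes the induction. \qed

\subsection{Number of samples and running time}\label{sec:cost}

Put $\Lambda=nR\log(4d/\tau)/\varepsilon\ge2$. Below, $c$ is an absolute constant, and $C_J$ denotes constants that depend only on $J$. By \eqref{eq:param}--\eqref{eq:D},
\[
\beta_j^{-1},\ \kappa_j,\ H,\ L,\ T_j,\ T_*\le\Lambda^{C_J},\qquad
K_j\le W\Lambda^{C_J},\qquad D\le W^2\Lambda^{C_J}.
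\]
The powers of $W$ here do not depend on $J$. Hence the private and unused points of an experiment at scale $\sigma'$ number at most $W^c\Lambda^{C_J}/\sigma'^2$. The points outside experiments number at most $W^c\Lambda^{C_J}/\sigma^2$.

We claim that
\begin{equation}\label{eq:Nj}
N_j(\sigma)\le A_j/\sigma^2\qquad\text{for numbers } A_j\le W^{j+c}\Lambda^{C_J}.
\end{equation}
This is clear for $j=1$. If it holds for $j-1$, then $\log(10N')\le\Lambda^{C_J}$, so an experiment has at most $\Lambda^{C_J}A_{j-1}/\sigma'^2$ shared points. These points serve all free children, and their number has no factor $W$. For $\sigma'\in\Sigma$,
\[
\frac{m(\sigma')}{\sigma'^2}\le\frac1{\sigma'^2}+\frac W{\sigma^2}\le\frac{2W}{\alpha^2\sigma^2}.
\]
Summing over rounds and scales, we may take $A_j=\Lambda^{C_J}W(A_{j-1}+W^c)$. This proves \eqref{eq:Nj}.

Algorithm~\ref{alg:main} therefore makes at most $d^{1+c/J}\tau^{-2}\Lambda^{C_J}$ queries. Choose $J=\lceil2c/\eta\rceil$ and absorb the powers of $\log d$ into $d^{\eta/2}$. This gives \eqref{eq:budget}. All points are drawn before any answer is seen.

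A plan contains at most $(d\Lambda/\tau)^{C_J}$ plans of children, and the depth is $J$. Apart from its recursive calls, each call performs polynomially many evaluations, contractions and eigendecompositions of size polynomial in $D$. The Gram matrix of a basis of $V_w$ under $\nu_w$ is obtained exactly from \eqref{eq:nu}. The function $v$ is a tensor train over the children by \eqref{eq:frame}, as Lemma~\ref{lem:sweep} requires. The running time is thus polynomial for fixed $J$.

Finally, $h$ can be written as a TT. A proper initial interval $\{1,\ldots,k\}$ of variables splits into at most $J$ groups, at most one for each height, each consisting of the first $w<W$ children of some node $t$. Let $X_k$ be the tensor product of the corresponding spaces $U_{t,w}$. By \eqref{eq:frame}, $X_k$ contains the column space of the unfolding of $h$, and $X_{k+1}$ is explicitly included in the tensor product of $X_k$ with the space of variable $k+1$. These inclusions are TT cores of rank at most $D^J$, which is polynomial.

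\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
It remains to prove \eqref{eq:pyth}. At the start of a stage, let $P$ project onto the root space and let $Q=I-P$. Let $\sigma$ be the smallest scale that is at least $\max(\|Qf\|,\tau)$. Call the stage \emph{bad} if some $u\in\cC_R$ has
\[
|\ip{u}{Qf}|>\beta_J\sigma\|Qu\| .
\]
Such a $u$ can be chosen as a function of the previous stages. By Proposition~\ref{prop:enrich}, applied to $u$ or $-u$, a bad stage lowers $\|Qf\|^2$ by at least $\beta_J^2\sigma^2/16$ with conditional probability at least $1/2$. Since $\|Qf\|^2\le\sigma^2$ and $\|Qf\|$ never increases, this can happen at most $16/\beta_J^2$ times for each value of $\sigma$. The expected number of bad stages is therefore at most $32L/\beta_J^2$. The stage chosen in step 3 is bad with probability at most $1/20$.

Suppose that it is not bad and that $\|h-Pf\|\le\beta_J\tau$. These events have joint probability at least $9/10$. Since $Qh=0$, we have $\|Qu\|\le\|h-u\|$ and $\sigma\le2\max(\|f-h\|,\tau)$. For every $u\in\cC_R$,
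\[
|\ip{f-h}{h-u}|\le|\ip{Pf-h}{h-u}|+|\ip{Qf}{u}|
\le3\beta_J\max(\|f-h\|,\tau)\,\|h-u\| .
\]
The left side of \eqref{eq:pyth} is $2|\ip{f-h}{h-u}|$, and $3\beta_J=\varepsilon$. The inequality $2ab\le a^2+b^2$ finishes the proof.
\end{proof}

The following compression result is due to Cedillo Vayson de Pradenne and Cotler \cite{CC}. Appendix~\ref{app:compress} proves the form that we use.

\begin{lemma}\label{lem:compress}
Given a TT $h$ and integers $\rho\ge s$, one can compute in polynomial time a TT $g$ of rank at most $\rho$ such that $\|h-g\|^2\le\frac{\rho+1}{\rho+1-s}\|h-u\|^2$ for every TT $u$ of rank $s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\delta=\varepsilon/5$ and $\rho=\lceil s(1+1/\delta)\rceil$. Apply Theorem~\ref{thm:surrogate} with accuracy $\delta$ and $R=\rho^2$. Then apply Lemma~\ref{lem:compress} to $h$, which gives $\|h-g\|^2\le(1+\delta)\|h-u\|^2$. Both $g$ and $u$ belong to $\cC_R$. Using \eqref{eq:pyth} first for $g$ and then for $u$,
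\begin{align*}
\|f-g\|^2&\le(1+\delta)^2\bigl(\|f-h\|^2+\|h-u\|^2\bigr)+\delta\tau^2\\
&\le\frac{(1+\delta)^2}{1-\delta}\bigl(\|f-u\|^2+\delta\tau^2\bigr)+\delta\tau^2 .
\end{align*}
For $\delta\le1/5$ the fraction is at most $1+5\delta\le2$, and \eqref{eq:approx} follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove Proposition~\ref{prop:lower} with three families of functions on $\{-1,1\}^d$.

\subsection{Noisy evaluations}

We use Assouad's method \cite{Ts}. Let $a^2=128\tau^2/d$, with $a>0$, and for $\theta\in\{-1,1\}^d$ put
\[
f_\theta(x)=\tfrac12\sin\Bigl(a\sum_k\theta_kx_k\Bigr).
\]
This is a multiple of an entry of a product of plane rotations, hence a TT of rank $2$. Let the oracle answer $\pm1$ with mean $f_\theta(x)$. Put $b=\cos2a$. Since $2a\le\pi/2$, we have $0\le b\le e^{-2a^2}$. If $\theta$ and $\theta'$ differ in $m\ge d/4$ places, the product formulas for sines give
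\[
\|f_\theta-f_{\theta'}\|^2=\tfrac14(1-b^m)(1+b^{d-m})\ge\tfrac14(1-e^{-64\tau^2})\ge8\tau^2 .
\]
Let $f_{\widehat\theta}$ be a member of the family closest to the output. On success $\|f_{\widehat\theta}-f_\theta\|\le2\tau$, so $\widehat\theta$ has fewer than $d/4$ wrong coordinates. The expected number of wrong coordinates is thus at most $0.35d$.

Changing one coordinate of $\theta$ changes $f_\theta$ by at most $a$ at every point. Since $|f_\theta|\le1/2$, the Kullback--Leibler divergence between the two laws of one answer is at most $4a^2/3$. By the chain rule and Pinsker's inequality, the laws of the two transcripts are within total variation $\zeta=\sqrt{2Na^2/3}$, even for adaptive queries. For uniform $\theta$, each coordinate of $\widehat\theta$ is therefore wrong with probability at least $(1-\zeta)/2$. It follows that $\zeta\ge0.3$, and $N\ge0.135/a^2\ge d/(1000\tau^2)$.

\subsection{Exact evaluations}

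The $2^d$ functions $\prod_{k\in S}x_k$ have rank one and mutual distance $\sqrt2>2\tau$. A successful output identifies the function. Each answer is one bit, so for a uniformly random member the success probability is at most $2^{N-d}$. This gives $N\ge d$.

Next let $M$ be a power of two with $1/(4\tau^2)\le M<1/(2\tau^2)$. If $2^d\ge\tau^{-2}$, fixing the first $\log_2M$ variables gives $M$ disjoint subcubes. Their indicators have rank one and mutual distance $\sqrt{2/M}>2\tau$. With $N$ queries, a uniformly random one is identified with probability at most $(N+1)/M$. Hence $N\ge0.9M-1\ge1/(5\tau^2)$. \qed

\section{Conclusion}\label{sec:conclusion}

For every bounded function and every fixed $\eta>0$, a hierarchical sample whose size grows as $d^{1+\eta}$ determines, in polynomial time, an explicit surrogate for the tensor ring least-squares problem. From it one obtains a tensor train, of rank independent of $d$, that is nearly as accurate as the best ring. Up to the factor $d^\eta$, this is the sample size sought in \cite{KLY}.

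Three questions remain. The first is whether $d^\eta$ can be replaced by a power of $\log d$. Our recursion worsens the accuracy parameter polynomially at each level, which limits its depth. The second is whether, for exact evaluations, the product $d\,\tau^{-2}$ can be replaced by something closer to the sum $d+\tau^{-2}$. The third is whether sharing samples between randomly chosen free blocks improves practical schemes based on alternating least squares.

\appendix

\section{Proofs for the estimation routines}\label{app:routines}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Draw independent points $x$ from the measure. For a function $\phi$ of norm one, $\phi(x)Y$ has mean $\ip{\phi}{F}$ and second moment at most one, by \eqref{eq:oracle}. The average of $\lceil4q/s^2\rceil$ such values is within $s/\sqrt q$ of the mean with probability at least $3/4$. The median of $O(\log(2q/\delta))$ independent averages fails with probability at most $\delta/q$. Use the same points for all the functions and take a union bound.
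\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
In the spirit of multilevel Monte Carlo \cite{Gi}, we examine many columns coarsely and a few accurately. Let $\psi_\theta(c)=\bar c\,\bar c^{\,T}$, where $\bar c$ is the point nearest to $c$ in the ball of radius $\theta$ about the origin. In the Frobenius norm, $\psi_\theta$ is $2\theta$-Lipschitz. Put $\xi=1/(200K^3)$ and $\theta_i=2^i\xi s$. Let $l$ be the first index with $\theta_l\ge1/\xi$. Then
\[
cc^T=\psi_{\theta_0}(c)+\sum_{i=1}^l\varphi_i(c)+\chi(c),\qquad
\varphi_i=\psi_{\theta_i}-\psi_{\theta_{i-1}},\quad \chi(c)=cc^T-\psi_{\theta_l}(c).
\]
We discard the first term, whose norm is at most $\xi^2s^2$.

The function $\varphi_i$ vanishes for $|c|\le\theta_i/2$, is $3\theta_i$-Lipschitz, and has norm at most $\min(\theta_i^2,|c|^2)$. Draw $m_i=\lceil\theta_i^2l^2/(\xi s)^2\rceil$ independent points $y$ from $\pi_B$. For each of them estimate $c(y)$ to accuracy $\xi\theta_i$ by Lemma~\ref{lem:coef}, with failure probability $1/(2K\sum_im_i)$. Average $\varphi_i$ over these estimates.

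With the exact values of $c(y)$, the expected error of this average would be at most
\[
(\theta_i^2\,\E|c|^2/m_i)^{1/2}\le\xi\sqrt Ks^2/l .
\]
An accurate estimate of $c$ changes $\varphi_i(c)$ by at most $3\xi\theta_i^2$, and does not change it if $|c|\le\theta_i/4$. Summed over $i$, these bounds have expectation
\[
3\xi\,\E\sum_{i:\ \theta_i<4|c|}\theta_i^2\le64\,\xi Ks^2 .
\]

The term $\chi$ needs no queries. By Bessel's inequality and $|F|\le1$, we have $|c+v|\le1$. Also $\chi(v)=\chi(-v)$. If $|c|\le\theta_l/2$, then $\chi(c)=\chi(v)=0$. Otherwise
\[
\|\chi(c)-\chi(v)\|_F\le2|c|+1+2\theta_l\le7|c|\le14\,\xi|c|^2 .
\]
So $\E\chi(c)$ is within $14\xi Ks^2$ of $\E vv^T-\E\psi_{\theta_l}(v)$. The first expectation is known. The second is estimated with expected error $\xi s^2$ from $\lceil\theta_l^4/(\xi s^2)^2\rceil$ evaluations of $v$.

All estimates of the $c(y)$ are accurate with probability at least $1-1/(2K)$. On that event, the total error is bounded by a nonnegative random variable of mean at most $81\xi Ks^2$. By Markov's inequality this variable exceeds $s^2/K$ with probability at most $1/(2K)$.

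Level $i$ uses $O\bigl(m_i\,q\,(1+(\xi\theta_i)^{-2})\log(qK/s)\bigr)$ queries. Since $\xi s\le\theta_i\le2/\xi$ and $l=O(\log(K/s))$, the total is $s^{-2}(qK\log(e/s))^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Put $G=F-v$. At step $i$, take an orthonormal basis of $E_{i-1}\otimes\widetilde V_i$. Let $c(y)$ be the coefficient vector of $G(\cdot,y)$ in this basis, where $y$ collects the remaining factors. Then $\E|c|^2\le\|G\|_\pi^2\le Ks^2$. The contribution of $v$ to $c$, and its second moment matrix, are computed by contraction. Estimate $C=\E cc^T$ by Lemma~\ref{lem:gram} with fresh points. Let $E_i$ be the sum of $U_i$ and the span of the leading $K^2$ eigenvectors of the estimate, or of all of them if there are fewer.

Suppose that all $m$ estimates succeed. By Weyl's inequality, on unit vectors in $(E_{i-1}\otimes\widetilde V_i)\ominus E_i$ the quadratic form of $C$ is at most
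\[
\lambda_{K^2+1}(C)+2s^2/K\le3s^2/K .
\]
Let $\Delta_i$ project onto the tensor product of this space with $\widetilde V_{i+1}\otimes\cdots\otimes\widetilde V_m$. The $\Delta_i$ are mutually orthogonal and sum to $\Delta$. Unfolded along the first $i$ factors, $\Delta_iG$ has operator norm at most $s\sqrt{3/K}$, and $\Delta_i\phi$ has rank at most $R$. Therefore
\[
|\ip{\phi}{\Delta G}_\pi|\le\sum_{i=1}^m\sqrt R\,\|\Delta_i\phi\|_\pi\,s\sqrt{3/K}
\le\sqrt{3Rm/K}\;s\,\|\Delta\phi\|_\pi .\qedhere
\]
\end{proof}

\section{Compression of an explicit tensor train}\label{app:compress}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
The construction follows \cite{CC}. Work in orthonormal coordinates for each variable, and put $h_0=h$. For $k=1,\ldots,d-1$, view $h_{k-1}$ as a matrix whose rows are indexed by the current bond and variable $k$. Let $a_1\ge a_2\ge\cdots$ be its singular values, padded with zeros. Define a map $C_k$ into $\R^\rho$ as follows. For $i\le\rho$ with $a_i>0$, it sends the $i$-th left singular vector to $(1-a_{\rho+1}^2/a_i^2)^{1/2}$ times the $i$-th coordinate vector. It vanishes on the orthogonal complement of these singular vectors. Set
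\[
h_k=C_kh_{k-1},\qquad B_k=(I-C_k^*C_k)^{1/2}.
\]
The singular values of $B_kh_{k-1}$ are $\min(a_i,a_{\rho+1})$. Hence
\begin{equation}\label{eq:flat}
\|B_kh_{k-1}\|_{\mathrm{op}}^2\le\|B_kh_{k-1}\|^2/(\rho+1).
\end{equation}

Let $C=C_{d-1}\cdots C_1$, and let $B$ be the map into a direct sum with components $B_kC_{k-1}\cdots C_1$. By telescoping, $C^*C+B^*B=I$. The function $g=C^*Ch$ is a TT of rank at most $\rho$, with cores $C_1^*,\ldots,C_{d-1}^*,h_{d-1}$. It satisfies $\|h-g\|=\|B^*Bh\|\le\|Bh\|$.

If $u$ is a TT of rank $s$, each component of $Bu$ is a matrix of rank at most $s$. By \eqref{eq:flat} and Cauchy--Schwarz,
\[
|\ip{Bu}{Bh}|\le\sqrt{s/(\rho+1)}\,\|Bu\|\,\|Bh\| .
\]
It follows that
\[
\|h-u\|^2\ge\|Bh-Bu\|^2\ge\Bigl(1-\frac s{\rho+1}\Bigr)\|Bh\|^2 ,
\]
which gives the bound. The singular values and left singular vectors come from Gram matrices of size at most $n\rho$, computed by contracting the cores of $h$.
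\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang, \emph{Learning the closest product state}, Proc. STOC, 2025.

\bibitem{CMS} M. C. Caro, N. McHugh and S. Strelchuk, \emph{Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography}, arXiv:2609.04165.

\bibitem{CC} C. Cedillo Vayson de Pradenne and J. Cotler, \emph{Proper agnostic learning of matrix product states and tree tensor networks}, arXiv:2609.30148.

\bibitem{CCZ} H. Chen, S. Chen and A. R. Zhang, \emph{A provably efficient method for tensor ring decomposition and its applications}, preprint, 2025.

\bibitem{CLL} Z. Chen, Y. Li and J. Lu, \emph{Tensor ring decomposition: optimization landscape and one-loop convergence of alternating least squares}, arXiv:1905.07101.

\bibitem{Cr} M. Cramer et al., \emph{Efficient quantum state tomography}, Nat. Commun. \textbf{1} (2010), 149.

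\bibitem{ENS} M. Espig, K. K. Naraparaju and J. Schneider, \emph{A note on tensor chain approximation}, Comput. Vis. Sci. \textbf{15} (2012).

\bibitem{Gi} M. B. Giles, \emph{Multilevel Monte Carlo methods}, Acta Numer. \textbf{24} (2015).

\bibitem{GL} O. Goldreich and L. A. Levin, \emph{A hard-core predicate for all one-way functions}, Proc. STOC, 1989.

\bibitem{HNP} C. Haberstich, A. Nouy and G. Perrin, \emph{Active learning of tree tensor networks using optimal least squares}, SIAM/ASA J. Uncertain. Quantif. \textbf{11} (2023).

\bibitem{HK} W. Hackbusch and S. K\"uhn, \emph{A new scheme for the tensor representation}, J. Fourier Anal. Appl. \textbf{15} (2009).

\bibitem{KLY} Y. Khoo, J. Lu and L. Ying, \emph{Efficient construction of tensor ring representations from sampling}, arXiv:1711.00954.

\bibitem{KM} E. Kushilevitz and Y. Mansour, \emph{Learning decision trees using the Fourier spectrum}, SIAM J. Comput. \textbf{22} (1993).

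\bibitem{Li} E. Liberty, \emph{Simple and deterministic matrix sketching}, Proc. KDD, 2013.

\bibitem{No} A. Nouy, \emph{Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats}, Numer. Math. \textbf{141} (2019).

\bibitem{Os} I. V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. \textbf{33} (2011).

\bibitem{OT} I. Oseledets and E. Tyrtyshnikov, \emph{TT-cross approximation for multidimensional arrays}, Linear Algebra Appl. \textbf{432} (2010).

\bibitem{Ow} G. Owen, \emph{Multilinear extensions of games}, Management Sci. \textbf{18} (1972).

\bibitem{Qin} Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin and Z. Zhu, \emph{Error analysis of tensor-train cross approximation}, arXiv:2207.04327.

\bibitem{Sa} D. V. Savostyanov, \emph{Quasioptimality of maximum-volume cross interpolation of tensors}, Linear Algebra Appl. \textbf{458} (2014).

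\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{VV} L. G. Valiant and V. V. Vazirani, \emph{NP is as easy as detecting unique solutions}, Theoret. Comput. Sci. \textbf{47} (1986).

\bibitem{WAA} W. Wang, V. Aggarwal and S. Aeron, \emph{Efficient low rank tensor ring completion}, Proc. ICCV, 2017.

\end{thebibliography}

\end{document}
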